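# Source–Target Tradeoffs For Curriculum Learning of Biased Gaussian Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a curriculum can help in learning a Gaussian halfspace of bias $p$ under random classification noise (RCN). The best known efficient learner uses about $d/p^2$ RCN samples. Mazumdar, Mukherjee and Vardhan (2026) lowered this to about $d/p$ by first drawing source samples whose noise decays away from the boundary, and existing lower bounds do not apply to such learners. We determine the tradeoff between the two stages, for learners that process the source arbitrarily and access the target through statistical queries. If the rare-tail mean of the source has signal-to-noise ratio $\beta$, then the optimal target cost is
$$d\big/p^{\,1+\frac1{1+2\beta}\pm o(1)}$$
for noiseless, probit, logistic and polynomially decaying source noise. A one-pass tilted average attains this rate. The lower bound rests on a dimension-free theorem that extracts a short list of warm starts from any successful learner, whatever its side information. It follows that every regularly varying source is worth only as much as the best single direction it provides. For noiseless sources, the $d/p$ source cost of the known curriculum can be reduced by a factor $\Theta(\log\log(1/p))$ and no more. We also obtain the exact exponent for an arbitrary source stage that delivers $B$ bits.

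## 1 Introduction

A computational lower bound in learning theory is a statement about one distribution, and it can stop applying once the learner sees a second one. This makes auxiliary data an attractive way around information–computation gaps, and it raises the question of how much auxiliary data is needed. We answer this question for biased Gaussian halfspaces with label noise.

The unknown classifier is $f_w(x)=\operatorname{sign}(\langle w,x\rangle+t)$, where $w\in S^{d-1}$ and $X\sim\mathcal N(0,I_d)$. The threshold $t$ is large, so the negative class has small mass $p=\Phi(-t)$. Under RCN, each label is flipped with a fixed probability $\eta$. Reaching a small fraction of the excess risk of the constant classifier takes $\widetilde\Theta(d/p)$ samples information-theoretically. Diakonikolas et al. [3] give an efficient learner with $\widetilde O(d/p^2)$ samples, and a statistical-query (SQ) lower bound of roughly $\sqrt d/p^2$.

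Mazumdar, Mukherjee and Vardhan [13] avoid the quadratic cost with a two-stage curriculum. Their learner first sees $\widetilde O(d/p)$ *source* samples, labeled by the same halfspace with noise that decays away from the boundary. The average of the minority class, which they call the rare-tail mean, lies within angle $O(1/t)$ of $w$. From there, the RCN *target* can be learned at the information-theoretic rate.

An angle of $O(1/t)$ is a lot to ask of a warm start, since it already gives excess risk $O(p)$. Suppose instead that the source gives only a unit vector $u$ with overlap $\langle u,w\rangle\ge m$, for a constant $m<1$. We can reweight the target samples so that the Gaussian is centered at $-ru$, closer to the boundary. This raises the signal in the label-weighted average from $\phi(t)$ to $\phi(t-rm)$, and multiplies its variance by $e^{r^2}$. The best choice of $r$ gives a target cost of about $d/p^{2/(1+m^2)}$, so every constant overlap improves the exponent.

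A learner could hope to do much better than this. It may keep the entire source sample, compute the exact posterior of $w$, and use each small gain from the target to design its next query.

*Can any way of combining the two stages beat passing a single direction from the source to the target, and how many target samples does a source of a given size save?*

We show that a single direction is enough, up to logarithmic factors, when the target is accessed by statistical queries. For the standard noise profiles, the rare-tail mean supplies this direction, and the tradeoff has a closed form.

### 1.1 Our Results

> **Algorithm 1: Tilted Average**
>
> **Require:** a unit vector $u$, an overlap bound $m\in[0,1]$, and access to the target.
> 1. Set $r\gets tm/(1+m^2)$.
> 2. Compute an estimate $\widehat v$ of the mean of $H(X,Y)=Y\,e^{-r\langle u,X\rangle-r^2/2}\,(X+ru)$.
> 3. **Return** $\widehat w=\widehat v/\|\widehat v\|$.

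Below, the *target cost* is the number of samples whose accuracy the SQ oracle provides. All lower bounds allow unlimited computation on the source. Our first result is structural and assumes nothing about what the learner knows in advance.

**Theorem 1.1 (Informal: extracting warm starts).** *If an algorithm makes $q$ queries at target cost $n$, then the directions that it learns are covered by $\exp\big(\widetilde O((1+np^{2/(1+m^2)})\log q)\big)$ spherical caps of overlap $m$.*

A few additional source samples suffice to pick the right cap. This gives a characterization for the whole noise family of [13].

**Theorem 1.2 (Informal: one direction suffices).** *For every regularly varying source, the optimal target cost is $\widetilde\Theta(d/p^{2/(1+m^2)})$, where $m$ is the best overlap attainable from the source alone, up to a $1+o(1)$ factor in its size.*

**Theorem 1.3 (Informal: the tradeoff).** *Let $\beta$ be the signal-to-noise ratio of the rare-tail mean of the source. For noiseless, probit, logistic and polynomial profiles, the optimal target cost is $d/p^{1+1/(1+2\beta)\pm o(1)}$. The rare-tail mean followed by Algorithm 1 attains it.*

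For $n_1$ noiseless source samples, $\beta\approx2n_1p\log(1/p)/d$. The exponent therefore falls from $2$ to $1$ as $n_1$ ranges over constant multiples of $d/(p\log(1/p))$.

**Application to the design of curricula.** Let $p=d^{-\Theta(1)}$. A target cost of $\widetilde O(d/p)$ requires $\Theta(d/(p\log\log(1/p)))$ noiseless source samples (Corollary 4.1). If the source is replaced by $B$ bits from a teacher who knows $w$, the same tradeoff holds with $\beta=4^{B/(d-1)}-1$ (Theorem 4.2). One bit per coordinate, for example, brings the target cost to $\widetilde\Theta(d/p^{8/7})$.

## 2 Technical Preliminaries

**Notation.** The standard normal density and CDF are $\phi$ and $\Phi$, and $\nu$ is the uniform measure on $S^{d-1}$. We write $\operatorname{Cap}(u,m)=\{w\in S^{d-1}:\langle u,w\rangle\ge m\}$. Inner products and norms of functions are taken in $L^2(\mathcal N(0,I_d))$. The Mills bounds $t\le\phi(t)/p\le t+1/t$ give $e^{t^2/2}=\Theta(1/(pt))$ for $t\ge1$. For $m\ge0$, define
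$$\Lambda(m)=\exp\Big(\frac{t^2}{2}\cdot\frac{1-m^2}{1+m^2}\Big).$$
Then $\Lambda(m)/p=\widetilde\Theta(p^{-2/(1+m^2)})$ and $\Lambda(1)=1$. The function $\log\Lambda$ is decreasing, and it is $t^2$-Lipschitz both in $m$ and in $m^2$.

**Risk and accuracy.** Let $\psi_w(x)=\mathbf 1\{\langle w,x\rangle<-t\}$, so that $\|\psi_w\|^2=p$. A classifier $f$ is *accurate* for $w$ if $\mathbb P(f(X)\ne f_w(X))\le p/2$. Under RCN, this means excess risk at most $(1-2\eta)p/2$. Our lower bounds therefore apply to every smaller excess risk too. In the other direction, [13, Lemma 2.1] states that $\mathbb P(f_{w'}\ne f_w)\le C_0\theta\phi(t)$ whenever $t\ge1$ and $\theta=\angle(w',w)\le c_0/t$, for universal constants $c_0,C_0$. Hence $f_{w'}$ is accurate once $\theta\le c/t$ for a small universal $c$.

### 2.1 Noise Families

The target has RCN with a fixed rate $\eta\in(0,1/2)$. The source flips the label of $x$ with probability $g(|\langle w,x\rangle+t|)$, for a nonincreasing profile $g:[0,\infty)\to[0,1/2]$.

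**Definition 2.1 (Regular variation [13]).** The profile $g$ is *regularly varying* with constants $c_g>0$ and $C_g\ge0$ if it is absolutely continuous, tends to $0$, and satisfies $-g'(s)\ge c_g\,g(s)/\big((1+s)\log^{C_g}(e+s)\big)$ for almost every $s\ge1$.

For a source sample $(X,Y)$, let $Z=\langle w,X\rangle$, $p_-=\mathbb P(Y=-1)$ and $a=-\mathbb E[Z\mid Y=-1]$. Let $I$ be the mutual information between $Z$ and $Y$. The *strength* of $n$ source samples and the *defect* of the profile are
$$\beta=\frac{np_-a^2}{d},\qquad\Delta=\frac{2I}{p_-a^2}-1 .$$
The strength is the signal-to-noise ratio of the mean of the samples labeled $-1$. The defect is nonnegative, and it measures the information in the labels that this mean does not capture.

### 2.2 Learners

**Definition 2.2 (Curriculum SQ learner).** As in [3, 9], a $\mathrm{VSTAT}(n)$ oracle answers each query $h:\mathbb R^d\times\{\pm1\}\to[-1,1]$ with an adversarially chosen number within $\max\{1/n,\sqrt{\operatorname{Var}(h)/n}\}$ of $\mathbb E h$. An *$(n_1,n_2,q)$-learner* receives $n_1$ source samples, makes at most $q$ adaptive queries to $\mathrm{VSTAT}(n_2)$ for the target, and outputs any classifier. It knows $t,\eta,g$, may be randomized, and has unlimited time and memory. It has *success probability $P$* if, for every $w$ and every oracle, its output is accurate with probability at least $P$.

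**Standing assumptions.** Except in Theorem 3.2 and Lemma 3.3, the source is regularly varying, $t$ exceeds a sufficiently large constant, $q\ge3$, and $d\ge t^{21}\log q$. Constants may depend on $\eta,c_g,C_g$ and on the fixed success probabilities. "With high probability" means with probability $1-O(1/t)$.

## 3 Overview of Techniques

**Warm-start benchmark.** We first record what a single direction is worth. The proof is in Appendix B.1.

**Proposition 3.1 (Tilted averaging).** *Let $m\in[0,1]$, and if $m>0$, suppose that $\langle u,w\rangle\ge m$. For every constant $c>0$, there is $n=O(t\,d\,\Lambda(m)/p)$ such that Algorithm 1 returns $\widehat w$ with $\angle(\widehat w,w)\le c/t$ from $d$ queries to $\mathrm{VSTAT}(n)$. With $n$ target samples in place of the oracle, the same holds with probability $0.99$.*

**From queries to warm starts.** The quantity $\Lambda(m)$ also has a geometric meaning. Two typical points of $\operatorname{Cap}(u,m)$ have inner product about $m^2$, and the negative classes of two such halfspaces intersect in mass about $p/\Lambda(m)$. This is why the following lower bound matches the benchmark.

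**Theorem 3.2 (Extracting warm starts).** *Let $t\ge1$ and $n>0$. There are deterministic $\mathrm{VSTAT}(n)$ oracles $\mathcal O_w$, one for each target direction $w$, with the following property. For every deterministic algorithm that makes at most $q$ queries, and every $m\ge0$ with $\Lambda(m)>10$, there is a set $U\subset S^{d-1}$ with*
$$\log|U|\le t^6+\Big(1+\frac{5(1-2\eta)^2}{\eta(1-\eta)}\cdot\frac{np}{\Lambda(m)}\Big)\log(2q+1)$$
*such that, whenever the output of the algorithm against $\mathcal O_w$ is accurate for $w$, some $u\in U$ has $\langle u,w\rangle\ge m$.*

The proof uses one geometric fact, which we prove in Appendix B.2.

**Lemma 3.3 (Covering a level set).** *Let $t\ge1$, $\Lambda(m)>10$ and $\|\varphi\|=1$. Then $\{w:\langle\varphi,\psi_w\rangle>\sqrt{5p/\Lambda(m)}\}$ is covered by at most $e^{t^6}$ caps $\operatorname{Cap}(u,m)$.*

*Proof of Theorem 3.2.* For a query $h$, let $h^\circ(x)=h(x,-1)-h(x,1)$ and $b_h=\mathbb E[(1-\eta)h(X,1)+\eta h(X,-1)]$. Neither depends on $w$. Under the target distribution,
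$$\mathbb E h=b_h+(1-2\eta)\langle h^\circ,\psi_w\rangle,\qquad\operatorname{Var}(h)\ge\mathbb E\operatorname{Var}(h\mid X)=\eta(1-\eta)\|h^\circ\|^2.\tag{1}$$
Set $\tau=(1-2\eta)^{-1}\sqrt{\eta(1-\eta)/n}$, $R=5p/\Lambda(m)$ and $T=\lfloor R/\tau^2\rfloor+1$. Note that $R<p/2$.

*The oracle.* The oracle keeps an approximation $v$ of $\psi_w$, initially $v=0$, and changes it only when forced to. On a query with $h^\circ\ne0$, let $\varphi=h^\circ/\|h^\circ\|$. While $|\langle\varphi,\psi_w-v\rangle|>\tau$, the oracle performs the *update*
$$v\gets v+\tau\operatorname{sign}(\langle\varphi,\psi_w-v\rangle)\,\varphi .$$
An update decreases $\|\psi_w-v\|^2$ by $2\tau|\langle\varphi,\psi_w-v\rangle|-\tau^2>\tau^2$, so the loop terminates. The answer to every query is then $b_h+(1-2\eta)\langle h^\circ,v\rangle$. By (1), its error is at most $(1-2\eta)\tau\|h^\circ\|\le\sqrt{\operatorname{Var}(h)/n}$, so the answer is valid.

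*The record.* The *record* of a run lists its first $T$ updates, or all of them if there are fewer. Each entry consists of a query index and a sign, so there are at most $(2q+1)^T$ records. Given the record, we can replay the run without knowing $w$, up to the $T$-th update or to the end.

Suppose the output $f$ is accurate for $w$. We claim that the record determines a function $F$ with
$$\|\psi_w-F\|^2<p-R.\tag{2}$$
If the record has $T$ entries, let $F$ be the state $v$ just after the $T$-th update. Then $\|\psi_w-F\|^2<p-T\tau^2<p-R$. Otherwise the record determines $f$, and $F=\mathbf 1\{f=-1\}$ satisfies $\|\psi_w-F\|^2\le p/2<p-R$.

*The caps.* Expanding (2) gives $2\langle F,\psi_w\rangle>\|F\|^2+R\ge2\sqrt R\,\|F\|$. Hence $F\ne0$, and $w$ lies in the level set of Lemma 3.3 for $F/\|F\|$. Let $U$ consist of the cap centers given by that lemma, over all records with $F\neq0$. ∎

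To apply the theorem to an $(n_1,n_2,q)$-learner, we fix its source sample and its coins. The list $U$ is then a function of these alone. Under the standing assumptions,
$$\log|U|=O\Big(\frac d{t^{15}}+\frac{n_2\,p\log q}{\Lambda(m)}\Big).\tag{3}$$
What remains is a purely statistical question: how good a direction can a short list contain, if it is computed from the source?

**General source profiles.** Let $m_P(n)$ be the supremum of the $m\in[0,1]$ for which some estimator $\widehat u$, using $n$ source samples and nothing else, has $\langle\widehat u,w\rangle\ge m$ with probability at least $P$ for every $w$. We set $m_P(n)=0$ if there is no such $m$.

**Theorem 3.4 (One direction suffices).** *Fix constants $0<P<P'\le1$.*

1. *Some $(n_1,n_2,d)$-learner with $n_2=O\big(t\,d\,\Lambda(m_P(n_1))/p\big)$ has success probability $P$, and it retains only one unit vector from the source.*
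2. *Let $m=m_P(\lfloor(1+1/t)n_1\rfloor)$, and suppose $\Lambda(m)\ge100$. Every $(n_1,n_2,q)$-learner with success probability $P'$ has*
$$n_2=\Omega\Big(\frac{d\,\Lambda(m)}{p\,t^{15}\log q}\Big).$$

The condition $\Lambda(m)\ge100$ excludes only the case in which the source alone already gives angle $O(1/t)$.

To make the tradeoff explicit, we compare $m_P$ with the rare-tail mean, whose squared overlap is about $\beta/(1+\beta)$. A change of measure shows that no short list exceeds this by much more than $\Delta$. Define
$$N(\beta)=\frac dp\,\Lambda\Big(\sqrt{\tfrac\beta{1+\beta}}\Big)=\frac dp\exp\Big(\frac{t^2}{2+4\beta}\Big)=\widetilde\Theta\Big(d\big/p^{\,1+\frac1{1+2\beta}}\Big).$$

**Theorem 3.5 (Source–target tradeoff).** *Let $\beta\ge0$ be the strength of $n_1$ source samples.*

1. *The rare-tail mean followed by Algorithm 1 is an $(n_1,O(tN(\beta)),d)$-learner that succeeds with high probability.*
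2. *If $\frac1{2+4\beta}\ge\Delta+\frac8{t^2}$, then every $(n_1,n_2,q)$-learner with constant success probability has*
$$n_2=\Omega\Big(\frac{e^{-t^2\Delta}\,N(\beta)}{t^2\log q}\Big).$$

Both theorems are proved in Appendix C.

**Canonical specializations.** The defect is small for the standard profiles, as we verify in Appendix D.

**Corollary 3.6.** *Fix $\sigma,\alpha>0$. The defect satisfies:*

- *$\Delta=O(\log t/t^2)$ for the noiseless profile $g=0$ and the probit profile $g(s)=\Phi(-s/\sigma)$;*
- *$\Delta=O(e^{-t/\sigma})$ for the logistic profile $g(s)=1/(1+e^{s/\sigma})$;*
- *$\Delta=o(1)$ as $t\to\infty$ for the polynomial profile $g(s)=\frac12(1+s)^{-\alpha}$.*

*Hence, for $\beta=O(1)$, $q\ge d$ and $\log q=p^{-o(1)}$, the least target cost for success probability $2/3$ is $d/p^{1+1/(1+2\beta)\pm o(1)}$. For the first three profiles, the two bounds of Theorem 3.5 match within a factor $t^{O(1)}\log q$.*

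## 4 Applications to Curriculum Learning

**The cost of the source stage.** The purpose of the curriculum in [13] is to bring the target cost to $\widetilde O(d/p)$. We can now determine, up to a constant factor, how many source samples this takes.

**Corollary 4.1 (Optimal source size).** *Let $p=d^{-\Theta(1)}$ and $d\le q\le\operatorname{poly}(d)$, and let the source be noiseless or probit. For every constant $K$, a learner with constant success probability and $n_2\le(d/p)\log^Kd$ needs*
$$n_1=\Omega_K\Big(\frac d{p_-\log\log(1/p)}\Big).$$
*Conversely, $n_1=\lceil d/(p_-\log\log(1/p))\rceil$ source samples allow $n_2\le(d/p)\log^{O(1)}d$.*

**Arbitrary source stages.** One might try to do better by selecting the source instances, or by asking the annotator other questions. Say that a learner has *$B$ bits of advice* if, in place of source samples, it receives a $B$-bit string that may depend arbitrarily on $w$ and on the learner's coins. This covers $B$ adaptive membership or comparison queries. It also covers $B$ label requests on an unlabeled Gaussian pool of any size, since the pool can be counted among the coins.

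**Theorem 4.2 (The value of $B$ bits).** *Let $\beta=4^{B/(d-1)}-1$. With a suitable $B$ bits of advice, $d$ queries at target cost $O(tN(\beta))$ succeed with high probability. If $t^2/(2+4\beta)\ge8$, then every $q$-query learner with $B$ bits of advice and constant success probability has target cost $\Omega(N(\beta)/(t^2\log q))$.*

The proofs are in Appendix E.

| Strength $\beta$ | Noiseless source samples | Equivalent advice bits | Optimal target cost |
|---|---|---|---|
| $o(1)$ | $o(d/(pL))$ | $o(d)$ | $d/p^{2}$ |
| $1/2$ | $d/(4pL)$ | $\approx0.29\,d$ | $d/p^{3/2}$ |
| $1$ | $d/(2pL)$ | $d/2$ | $d/p^{4/3}$ |
| $3$ | $3d/(2pL)$ | $d$ | $d/p^{8/7}$ |

*Table 1: Points on the tradeoff, with $L=\log(1/p)$. The middle columns omit factors $1+o(1)$, and the last omits factors $p^{\pm o(1)}$.*

**Remark 4.3 (Comparison with earlier bounds).** The curriculum of [13] operates at $\beta\gtrsim t^2$, beyond the last row of Table 1. The lower bound of [3] concerns $\beta=0$, where Theorem 3.5 gives $d$ in place of $\sqrt d$. For excess risk $\varepsilon\ll p$, the output of Algorithm 1 meets the $1/(7t)$ angle requirement of the refinement routine in [13, Appendix D.2], which uses $\widetilde O(d/\varepsilon)$ further target samples.

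## 5 Limitations and Open Questions

Our lower bounds restrict access to the target to statistical queries. Some restriction is necessary, since $\widetilde O(d/p)$ target samples suffice with unlimited computation. We do not prove a low-degree or reduction-based version. The logarithmic factors and the condition $d\ge t^{21}\log q$ are not optimized, and the upper bounds take $t$ and $\beta$ as known.

When $\Delta$ is not small, Theorem 3.4 still determines the target cost in terms of $m_P$. However, we have no closed form for $m_P$ in that case, and the estimator that attains it may be inefficient. Finding the best efficient warm start for such profiles remains open.

## Statement on AI Use

The results, proofs and text of this paper were produced by an AI model.

## A Related Work

**Biased halfspaces.** The two-stage model, regular variation and the rare-tail mean are taken from [13]. Algorithm 1 is Servedio's Averaging algorithm [15] under a shifted Gaussian. Moving the sampling distribution toward the boundary is a known technique: [5] does so by rejection sampling, and [4] by membership queries. Our contribution on this side is the choice of shift for a poor warm start, and the proof that its exponent is optimal. The active-learning lower bound of [4] also counts the paths of an adaptive algorithm, but it involves no second stage.

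**Lower bounds and data access.** The SQ model is due to Kearns [12]. Standard lower bounds, including that of [3], answer all queries from one reference distribution [9]. A learner with a source sample can distinguish the target from a reference chosen in advance, so our oracle changes its reference during the run. Lazy updates of this kind come from private query release [11, 14]. Feldman [7, 8] uses them in characterizing SQ complexity, and [6, 16] exploit the short description of the updates. Those arguments bound the number of updates needed to reconstruct the distribution, which here is of order $np$. We stop after about $np/\Lambda(m)$ updates, and show that the partial reconstruction already yields a warm start. The proof of Lemma 3.3 is in the spirit of Ramsey arguments for spherical codes [2], and Lemma C.5 is an information-density converse in the style of [17].

**Tradeoffs between two kinds of data.** Azar and Nadler [1] study labeled and unlabeled samples in sparse Gaussian classification. They prove a low-degree testing lower bound in one region and give an algorithm in another, leaving a gap between the two. We know of no earlier computational lower bound for the curriculum of [13].

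## B The Target Stage

### B.1 Proof of Proposition 3.1

The weight $e^{-r\langle u,x\rangle-r^2/2}$ is the density of $\mathcal N(-ru,I_d)$ with respect to $\mathcal N(0,I_d)$. Also, $\mathbb E[\operatorname{sign}(\langle w,X\rangle+s)X]=2\phi(s)w$ for every $s$. Therefore
$$\mathbb E H=2(1-2\eta)\,\phi(t-r\langle u,w\rangle)\,w,\qquad0\le t-r\langle u,w\rangle\le\frac t{1+m^2}.$$
The squared weight is $e^{r^2}$ times the density ratio of $\mathcal N(-2ru,I_d)$. Hence $V_j:=\mathbb E H_j^2=e^{r^2}(1+r^2u_j^2)$, and $\sum_jV_j\le2de^{r^2}$. Since $r^2+t^2/(1+m^2)^2=t^2/(1+m^2)$,
$$\frac{\sum_jV_j}{\|\mathbb E H\|^2}\le\frac{\pi d\,e^{t^2/(1+m^2)}}{(1-2\eta)^2}=O\Big(\frac{d\,\Lambda(m)}{pt}\Big).$$

To estimate $\mathbb E H_j$, let $B_j=\sqrt{nV_j}$, query $H_j/B_j$ clipped to $[-1,1]$, and multiply the answer by $B_j$. The query has variance at most $1/n$, so the oracle contributes error at most $B_j/n=\sqrt{V_j/n}$. Clipping contributes at most $V_j/B_j=\sqrt{V_j/n}$. Thus $\|\widehat v-\mathbb E H\|^2\le4\sum_jV_j/n$. For the empirical mean of $n$ samples, Markov's inequality gives the same bound with $100$ in place of $4$, with probability $0.99$.

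In both cases, $n=Ctd\Lambda(m)/p$ makes the relative error, and hence the angle, $O(1/(t\sqrt C))$. ∎

### B.2 Proof of Lemma 3.3

Write $W$ for the level set, $\Lambda=\Lambda(m)$ and $\rho_0=m^2+t^{-2}$. Since $\log10<\log\Lambda\le t^2(1-m^2)$, we have $\rho_0<1$. Call a set *separated* if its distinct points have inner product at most $\rho_0$.

*Separated subsets of $W$ are small.* The function $e^{s^2/2}\Phi(-s)$ is decreasing. Hence, for $\rho=\langle w,w'\rangle>-1$,
$$\langle\psi_w,\psi_{w'}\rangle\le\mathbb P(\langle w+w',X\rangle<-2t)=\Phi\Big(-t\sqrt{\tfrac2{1+\rho}}\Big)\le p\exp\Big(-\frac{t^2}2\cdot\frac{1-\rho}{1+\rho}\Big).$$
For $\rho=-1$ the inner product is zero. So $\langle\psi_w,\psi_{w'}\rangle\le ep/\Lambda$ whenever $\rho\le\rho_0$. If $w_1,\dots,w_\ell\in W$ are separated, then
$$\frac{5p}\Lambda<\Big\langle\varphi,\frac1\ell\sum_i\psi_{w_i}\Big\rangle^2\le\Big\|\frac1\ell\sum_i\psi_{w_i}\Big\|^2\le\frac p\ell+\frac{ep}\Lambda,$$
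which gives $\ell<\Lambda/2$.

*A tree of caps.* A maximal separated set covers $W$ only with overlap about $m^2$. To reach overlap $m$, we center the caps at sums of points. A node of our tree is a sequence $(w_1,\dots,w_j)$, with partial sums $s_i=w_1+\dots+w_i$ and *residual set*
$$\{w\in W:\ \langle w,w_i\rangle>\rho_0\ \text{ and }\ \langle w,s_i\rangle<m\|s_i\|\ \text{ for all }i\le j\}.$$
The root is the empty sequence, with residual set $W$. For each node of depth less than $k=\lceil t^4\rceil$, choose a maximal separated subset of its residual set, and append each element of this subset to form a child. The points of a node have positive pairwise inner products, so $s_j\ne0$ for $j\ge1$. We assign to the node the cap $\operatorname{Cap}(s_j/\|s_j\|,m)$.

By maximality and $\rho_0<1$, each point of a residual set has inner product above $\rho_0$ with the last point of some child. It therefore lies in the cap of that child or in its residual set. So the caps cover $W$, provided that the residual sets at depth $k$ are empty.

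*Depth $k$ suffices.* Along any branch, $\langle w_{j+1},s_j\rangle\le m\|s_j\|$, so $\|s_{j+1}\|^2\le(\|s_j\|+m)^2+1$. By induction, $\|s_j\|\le jm+\sqrt j$. A point $w$ in a residual set at depth $k$ would satisfy
$$k\rho_0<\langle w,s_k\rangle<m\|s_k\|\le km^2+\sqrt k\le k\rho_0,$$
which is impossible. The number of caps is at most $\sum_{j=1}^k(\Lambda/2)^j\le\Lambda^k\le e^{t^6}$, because $\log\Lambda\le t^2/2$ and $k\le2t^4$. ∎

The centers can be chosen measurably in $\varphi$. To do so, run the construction greedily on the points of a fixed dense sequence that lie in $W$. Since $W$ is open, the finitely many closed caps obtained still cover $W$.

## C Learning Under Regularly Varying Source Profiles

### C.1 Basic estimates

**Lemma C.1 (Cap measure).** *For $d\ge3$ and $m\in[0,1]$,*
$$\tfrac1{2d}(1-m^2)^{(d-1)/2}\le\nu(\operatorname{Cap}(u,m))\le(1-m^2)^{(d-1)/2}.$$

*Proof.* The law of $\langle u,w\rangle^2$ is $\mathrm{Beta}(\frac12,\frac{d-1}2)$. It is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$, whose tail is the upper bound. The density of $\langle u,w\rangle$ at $s\in[0,1]$ is at least $\frac12(1-s^2)^{(d-3)/2}\ge\frac s2(1-s^2)^{(d-3)/2}$. Integrating over $[m,1]$ gives the lower bound. ∎

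Let $\kappa(z)=\mathbb P(Y=-1\mid Z=z)$ for the source. This equals $g(z+t)$ for $z>-t$ and $1-g(-z-t)$ for $z<-t$, so it is nonincreasing. Let $\iota=\log\mathbb P(Y\mid Z)-\log\mathbb P(Y)$, so that $\mathbb E\iota=I$.

**Lemma C.2 (Moments of the source).** *We have $p/2\le p_-\le1/2$, $\mathbb E[Z^2\mid Y=-1]=O(t^2)$ and $t^{-2}\le a=O(t)$. Moreover, $p_-a^2/2\le I=O(p_-t^2)$ and $\mathbb E\iota^2=O(p_-t^4)$.*

*Proof.* Since $\kappa\ge1/2$ below $-t$, we have $p_-\ge p/2$. Since $\kappa(z)+\kappa(-z)\le\kappa(z)+\kappa(-z-2t)=1$ almost everywhere, we have $p_-\le1/2$. By Jensen's inequality,
$$\mathbb E[Z^2\mid Y=-1]\le4\log\big(\mathbb E[e^{Z^2/4}]/p_-\big)=O(t^2),$$
which also gives $a=O(t)$.

A lower bound on $a$ appears within the proofs of [13]; here is a short derivation. Integrating Definition 2.1 over $[t-1,t+1]$ gives $\kappa(1)\le(1-\theta)\kappa(-1)$ with $\theta=\Omega(1/(t\log^{C_g}t))$. By monotonicity, $\kappa(-z)-\kappa(z)\ge\theta\kappa(-z)$ for $z\ge1$. Hence
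$$p_-a=\int_0^\infty z\phi(z)\big(\kappa(-z)-\kappa(z)\big)\,dz\ge\theta\,\mathbb E[\kappa(Z)\mathbf 1\{Z\le-1\}]\ge\theta\,\Phi(-1)\,p_-,$$
and $a\ge t^{-2}$ for large $t$.

Any law with mean $-a$ has relative entropy at least $a^2/2$ with respect to $\mathcal N(0,1)$, so $I\ge p_-a^2/2$. Also, $I$ is at most the entropy of $Y$, which is at most $p_-\log(e/p_-)=O(p_-t^2)$.

Finally, $\iota$ is a difference of two nonpositive terms. Thus $\mathbb E\iota^2\le\mathbb E\Psi(\kappa(Z))+\Psi(p_-)$, where $\Psi(x)=x\log^2x+(1-x)\log^2(1-x)$. The second term of $\Psi$ is at most $x$. The first is at most $(x+p)\log^2p$, because $x\log^2x$ increases on $(0,e^{-2}]$. This gives $\mathbb E\iota^2=O(p_-t^4)$. ∎

Given $n$ source samples, let $k$ be the number labeled $-1$. The labels are independent of the components orthogonal to $w$, so
$$S_-:=\sum_{i:Y_i=-1}X_i=-\Sigma\,w+\sqrt k\,G,$$
where $\Sigma=-\sum_{i:Y_i=-1}Z_i$, and $G\sim\mathcal N(0,I_d-ww^\top)$ is independent of $(k,\Sigma)$. The rare-tail direction is $-S_-/\|S_-\|$.

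**Lemma C.3 (Concentration of the rare-tail sum).** *If the strength is $\beta\ge t^{-10}$, then with high probability $\Sigma>0$, $\Sigma^2/k=(1\pm O(t^{-3}))\beta d$ and $\|G\|^2=(1\pm t^{-3})d$.*

*Proof.* Consider the ratios $\Sigma/(np_-a)$, $k/(np_-)$ and $\|G\|^2/d$. By Lemma C.2, their mean squared distances from $1$ are at most $O(t^2/(\beta d))$, $a^2/(\beta d)$ and $2/d$. Each of these is $O(t^{-9})$. By Chebyshev's inequality, all three ratios are $1\pm t^{-3}$ with probability $1-O(t^{-3})$. ∎

### C.2 Lists of warm starts

**Lemma C.4 (Selecting from a list).** *Fix $U\subset S^{d-1}$ with $0\le\log|U|\le d/t^{14}$. Draw $n'=\lfloor d/(p_-t^5)\rfloor$ source samples, and let $\widehat u\in U$ maximize $\langle u,-S_-\rangle$. With high probability, $\langle\widehat u,w\rangle\ge\max_{u\in U}\langle u,w\rangle-t^{-2}$.*

*Proof.* The strength is at least $t^{-9}/2$. So Lemma C.3 gives $\Sigma>0$ and $\Sigma^2/k\ge d/(4t^9)$ with high probability. By a union bound, $\max_{u\in U}|\langle u,G\rangle|\le2\sqrt d/t^7$ except with probability $2e^{-d/t^{14}}$. On these events, $\langle u,-S_-\rangle/\Sigma$ is within $4t^{-5/2}\le t^{-2}/2$ of $\langle u,w\rangle$ for every $u\in U$. ∎

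**Lemma C.5 (Short lists cannot beat the rare-tail mean).** *Let $w\sim\nu$, let $S$ consist of $n$ source samples of strength $\beta$, and suppose*
$$m_+^2:=\frac{\beta(1+\Delta)}{1+\beta}+\frac5{t^2}<1 .$$
*Let $U$ be a list of at most $e^{d/t^2}$ unit vectors, computed from $S$ and independent coins. With high probability, $\langle u,w\rangle<m_+$ for all $u\in U$.*

*Proof.* Fix the coins. Let $Q$ be the law of $S$ under which the labels have the correct marginal but are independent of the instances. The likelihood ratio of the true law to $Q$ is $L_w=\exp(\sum_i\iota_i)$. Define $M=1$ if $k=0$, and otherwise
$$M=(1+\beta)^{-d/2}\exp\Big(\frac{\beta}{2(1+\beta)}\cdot\frac{\|S_-\|^2}k\Big).$$
This is the density ratio of $\mathcal N(0,(1+\beta)I_d)$ to $\mathcal N(0,I_d)$ at the point $S_-/\sqrt k$. Hence $M$ does not depend on $w$, and $\mathbb E_QM=1$.

Let $\xi=(1+\beta)d/(2t^2)$. We claim that, with high probability under the true law,
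$$\log L_w\le\frac{\beta d}2(1+\Delta)+\xi,\qquad\log M\ge-\frac d2\log(1+\beta)+\frac{\beta d}2-\xi.\tag{4}$$
For the first bound, $\log L_w$ has mean $nI=\beta d(1+\Delta)/2$ and variance $O(np_-t^4)=O(\beta dt^8)$, by Lemma C.2. Chebyshev's inequality bounds the failure probability by $O(t^{12}/d)$. The second bound always holds if $\beta<t^{-2}$, since then $\beta d/2<\xi$. If $\beta\ge t^{-2}$, it follows from Lemma C.3, which gives $\|S_-\|^2/k=\Sigma^2/k+\|G\|^2\ge(1-t^{-2})(1+\beta)d$.

Put $y=\beta\Delta+5(1+\beta)/t^2$. Then $(1+\beta)(1-m_+^2)=1-y$, so $y<1$. On the event (4), we have $L_w\le e^bM$, where
$$b=\frac d2\big(\log(1+\beta)+y\big)-3\xi .$$
Let $A(S)=\bigcup_{u\in U}\operatorname{Cap}(u,m_+)$. By Lemma C.1, $\nu(A(S))\le e^{b'}$, where
$$b'=\frac d{t^2}-\frac{d-1}2\big(\log(1+\beta)+y\big).$$
Changing measure,
$$\mathbb P\big(w\in A(S),\ L_w\le e^bM\big)=\mathbb E_Q\int_{A(S)}L_w\mathbf 1\{L_w\le e^bM\}\,d\nu(w)\le e^{b+b'} .$$
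Since $d/t^2\le2\xi$ and $\log(1+\beta)+y\le1+\beta$, we get $b+b'\le\frac{1+\beta}2(1-d/t^2)\le\frac12(1-d/t^2)$. Adding the failure probability of (4) completes the proof. ∎

### C.3 Proof of Theorem 3.4

For part 1, let $m=\max\{0,m_P(n_1)-t^{-2}\}$, so that $\Lambda(m)\le e\Lambda(m_P(n_1))$. If $m>0$, run an estimator that attains overlap $m$ with probability $P$. Otherwise take any $u$. Then apply Proposition 3.1.

For part 2, let $n'$ be as in Lemma C.4, and let $\bar m=m_P(n_1+n')$. We first show that $\Lambda(\bar m)\ge100$ and $\Lambda(\bar m)=\Omega(\Lambda(m))$.

- If $n_1\ge d/(p_-t^4)$, then $n'\le n_1/t$. So $\bar m\le m$, and both claims hold.
- Otherwise, $n_1+n'\le2d/(p_-t^4)$. The strength of this many samples satisfies $\beta(1+\Delta)=2(n_1+n')I/d=O(t^{-2})$. Lemma C.5 with $|U|=1$ gives $\bar m^2=O(t^{-2})$. Thus $\Lambda(\bar m)=\Omega(\Lambda(0))$, and both claims hold for large $t$.

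Set $m'=\bar m+2t^{-2}$, so that $\Lambda(m')\ge e^{-2}\Lambda(\bar m)>10$. Suppose a learner has success probability $P'$ and $n_2\le d\Lambda(m')/(pt^{15}\log q)$. Apply Theorem 3.2 with overlap $m'$. By (3), the source sample and coins of the learner determine a list with $\log|U|\le d/t^{14}$. For every $w$, this list contains a vector of overlap at least $m'$ with probability at least $P'$.

Now apply Lemma C.4 with $n'$ fresh samples. We obtain an estimator that uses $n_1+n'$ source samples and no queries. It has overlap at least $\bar m+t^{-2}$ with probability at least $P'-O(1/t)\ge P$. This contradicts the definition of $\bar m$. ∎

### C.4 Proof of Theorem 3.5

For part 1, let $m_-^2=\max\{0,\frac\beta{1+\beta}-t^{-2}\}$, so that $d\Lambda(m_-)/p\le eN(\beta)$. If $m_-=0$, any $u$ will do. If $m_->0$, then $\beta>t^{-2}$. By Lemma C.3, with high probability the rare-tail direction $u$ has positive overlap, and
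$$\langle u,w\rangle^2=\frac{\Sigma^2/k}{\Sigma^2/k+\|G\|^2}\ge\frac\beta{1+\beta}-O(t^{-3})\ge m_-^2 .$$
Proposition 3.1 with $m=m_-$ finishes this part.

For part 2, take $m_+$ from Lemma C.5. By the Lipschitz bound and the hypothesis,
$$\log\Lambda(m_+)\ge\frac{t^2}{2+4\beta}-t^2\Delta-5\ge3 .$$
So $\Lambda(m_+)>10$ and $m_+<1$. Suppose $n_2\le c\,d\Lambda(m_+)/(pt^2\log q)$ for a small constant $c$. Then (3) gives $\log|U|\le d/t^2$. By Theorem 3.2 and Lemma C.5, the learner is accurate with probability $O(1/t)$ for $w\sim\nu$, which contradicts constant success probability. Finally, $d\Lambda(m_+)/p\ge e^{-5-t^2\Delta}N(\beta)$. ∎

## D The Defect of the Standard Profiles

We prove the bounds on $\Delta$ in Corollary 3.6. The remaining claims then follow from Theorem 3.5.

**Noiseless and probit noise.** Here $Y=\operatorname{sign}(Z+t+\sigma Z')$ with an independent $Z'\sim\mathcal N(0,1)$ and $\sigma\ge0$. Let $t_\sigma=t/\sqrt{1+\sigma^2}$. Gaussian conditioning gives $p_-=\Phi(-t_\sigma)$ and $a=\phi(t_\sigma)/(p_-\sqrt{1+\sigma^2})$. By the Mills bounds,
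$$\frac t{1+\sigma^2}\le a\le\frac t{1+\sigma^2}+\frac1t,\qquad\log\frac1{p_-}\le\frac{t^2}{2(1+\sigma^2)}+\log t+O(1).$$
The conditional entropy of $Y$ given $Z$ is at least $-\mathbb E[\kappa\log\kappa]$. Hence
$$I/p_-\le1+\log(1/p_-)+\mathbb E[\log\kappa(Z)\mid Y=-1].$$
The last term vanishes for $\sigma=0$. For $\sigma>0$, we have $\log\kappa(z)\le-(z+t)_+^2/(2\sigma^2)$. By Jensen's inequality, the last term is then at most
$$-\frac{(t-a)_+^2}{2\sigma^2}\le-\frac{\sigma^2t^2}{2(1+\sigma^2)^2}+1 .$$
In both cases, $I/p_-\le\frac{t^2}{2(1+\sigma^2)^2}+\log t+O(1)\le\frac{a^2}2+\log t+O(1)$. Thus $\Delta=O(\log t/t^2)$.

**Logistic and polynomial noise.** For these profiles $\kappa$ is Lipschitz, and integration by parts gives $p_-a=-\mathbb E\kappa'$. The Gaussian log-Sobolev inequality [10] states that $\mathbb E[F\log(F/\mathbb EF)]\le\frac12\mathbb E[F'^2/F]$ for positive Lipschitz $F$. Adding the cases $F=\kappa$ and $F=1-\kappa$ bounds $I$, and gives
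$$1+\Delta\le\mathbb E\Big[\frac{\kappa'^2}{\kappa(1-\kappa)}\Big]\cdot\frac{\mathbb E\kappa}{(\mathbb E\kappa')^2}.\tag{5}$$

For logistic noise, $\kappa'=-\kappa(1-\kappa)/\sigma$, so the right side equals $1/(1-\mathbb E\kappa^2/\mathbb E\kappa)$. Here $\mathbb E\kappa^2\le e^{-2t/\sigma+2/\sigma^2}$ and $\mathbb E\kappa\ge e^{-t/\sigma}/4$. Thus $\Delta=O(e^{-t/\sigma})$.

For polynomial noise, $\kappa=(1+o(1))g(t)$ and $-\kappa'=(1+o(1))\alpha g(t)/t$ uniformly on $|z|\le\sqrt t$. The three integrands in (5) are bounded by constants, and $\mathbb P(|Z|>\sqrt t)\le2e^{-t/2}$ is smaller than any power of $1/t$. So the right side of (5) is $1+o(1)$. ∎

## E Results for Curriculum Learning

**Proof of Corollary 4.1.** Here $t^2=\Theta(\log d)$, $a=\Theta(t)$ and $t^2\Delta=O(\log t)$. If the hypothesis of Theorem 3.5(2) fails, then $t^2/(2+4\beta)=O(\log t)$. If it holds, then the conclusion of that theorem and $n_2\le(d/p)\log^Kd$ give $t^2/(2+4\beta)=O_K(\log t)$. In either case $\beta=\Omega_K(t^2/\log t)$, and so
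$$n_1=\frac{\beta d}{p_-a^2}=\Omega_K\Big(\frac d{p_-\log t}\Big).$$
Since $\log t=\Theta(\log\log(1/p))$, this is the lower bound. Conversely, the stated $n_1$ has $\beta=\Omega(t^2/\log t)$. Hence $N(\beta)\le t^{O(1)}d/p$, and Theorem 3.5(1) applies. ∎

**Proof of Theorem 4.2.** Note that $2^B=(1+\beta)^{(d-1)/2}$.

For the upper bound, take $m_-$ as in Appendix C.4. If $m_-=0$, no advice is needed. Otherwise, the learner's coins specify $2^B$ independent uniform unit vectors, and the advice names the one closest to $w$. Since $1-m_-^2\ge(1+t^{-2})/(1+\beta)$, Lemma C.1 shows that all of them miss $\operatorname{Cap}(w,m_-)$ with probability at most
$$\exp\big(-(1+t^{-2})^{(d-1)/2}/(2d)\big)=O(1/t).$$
Now apply Proposition 3.1.

For the lower bound, let $m^2=\frac\beta{1+\beta}+\frac5{t^2}$. Then $\log\Lambda(m)\ge t^2/(2+4\beta)-5\ge3$. Suppose the target cost is at most $cN(\beta)/(t^2\log q)$ for a small constant $c$, and fix the coins. By Theorem 3.2 and (3), each advice string yields at most $e^{d/t^2}$ caps of overlap $m$. By Lemma C.1, the caps of all strings together have measure at most
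$$2^Be^{d/t^2}(1-m^2)^{(d-1)/2}\le\exp\Big(\frac d{t^2}-\frac{5(d-1)}{2t^2}\Big)\le e^{-d/t^2}.$$
For $w$ outside these caps, no advice string makes the output against $\mathcal O_w$ accurate. Averaging over the coins bounds the success probability for $w\sim\nu$ by $e^{-d/t^2}$. ∎
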